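# Stochastic Bandit Convex Optimisation with $d^{7/5}\sqrt n$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for unconstrained stochastic convex bandits with regret $[d^{7/5}\sqrt n+rd^9]\operatorname{polylog}(n,d,r)$. Here $n$ is the horizon, $d$ is the dimension and a minimiser lies in a known ball of radius $r$. The smallest exponent of $d$ we have seen reported before is about $1.408$, and the best lower bound has exponent $4/3$.

## 1 Introduction

We work in the setting of Lattimore and György [1]. The loss $f:\mathbb R^d\to\mathbb R$ is convex and

- (a) $f$ is $1$-Lipschitz in the euclidean norm;
- (b) $f$ has a minimiser $x_\star$;
- (c) the learner knows $x_\circ$ and $r\ge1$ with $\|x_\star-x_\circ\|\le r$.

In round $t$ the learner plays $X_t\in\mathbb R^d$ and sees $f(X_t)+\epsilon_t$. The regret is $\mathrm{Reg}_n=\sum_{t=1}^n(f(X_t)-f(x_\star))$.

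**Theorem 1.** *With probability at least $1-1/n$, the algorithm of Section 2 satisfies*
$$\mathrm{Reg}_n\le\big[d^{7/5}\sqrt n+rd^9\big]\operatorname{polylog}(n,d,r).$$

The bound in [1] is $(1+r/d)[d^{3/2}\sqrt n+d^3]$ up to logarithms. Theorem 1 lowers the exponent and removes $r$ from the leading term, at the price of a larger additive term.

To reach accuracy $\varepsilon$, we learn the shape of the level set at a coarser level $\rho$. A noisy gradient of a smoothed loss then costs regret about $d^2/\rho$ at the coarse level and $d^2\rho^2/\varepsilon^3$ at the fine level. We show that about $d$ coarse and $d^{2/5}$ fine gradients suffice, and take $\rho\approx d^{1/5}\varepsilon$. The fine gradients produce cutting planes. The coarse gradients place each cut near the mean of a randomly perturbed minimiser, which keeps the number of cuts small.

**Corollary 2.** *With probability $1-\delta$, an $\varepsilon$-optimal point can be found using $\tilde O(d^{2.7}/\varepsilon^2+rd^9/\varepsilon)$ queries.*

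**Corollary 3.** *If $f$ is convex and $1$-Lipschitz on the unit ball and actions must lie in that ball, regret $\tilde O(d^{7/5}\sqrt n+d^9)$ is achievable with probability $1-2/n$.*

**Related work.** The rate $d^{3/2}\sqrt n$ was extended to constrained problems by Fokkema et al. [2] and to adversarial losses by Bakhtiari et al. [3]. Rajaraman and Han [4] proved lower bounds of $d^{4/3}\sqrt n$ on the regret and $d^{5/2}/\varepsilon^2$ on the sample complexity, with and without constraints. The tradeoff between coarse geometry and fine measurements already appears in their hard instance.

The closest upper bounds are two recent results reported by Nguyen and Do [5] and listed below. We know them only from that account, so their proofs may share ingredients with ours. The preprint [6] announces subcubic sample complexity on every convex body; we have not compared its exponent with ours.

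| Authors | Setting | Exponent of $d$ |
|---|---|---|
| Lattimore and György [1] | unconstrained, Lipschitz | $3/2$ |
| mt0-svg (2026), see [5] | ball, Lipschitz | $17/12\approx1.417$ |
| Peng and Wu (2026), see [5] | ball, observations in $[0,1]$ | $(345+\sqrt2)/246\approx1.408$ |
| **This work** | unconstrained or ball, Lipschitz | $7/5$ |
| Rajaraman and Han [4] | lower bound | $4/3$ |

Several tools are borrowed. The surrogate comes from the restricted Gaussian oracle [7], and the accelerated step is Lan's gradient sliding [8]. The mean of a perturbed minimiser is a regularised Steiner point, as used for chasing nested bodies [9]. We track it by variance reduction [10] arranged on a binary tree [11]. Positions like our frames are known to exist by the $MM^*$ estimate of Bizeul and Klartag [12]. We compute them using Pisier's $K$-convexity argument [13].

**Notation.** $G$ is an independent standard Gaussian vector and $w(K)=\mathbb E\sup_{x\in K}\langle x,G\rangle$ is the Gaussian width. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. If $\Phi\ge0$ is $\beta$-smooth, then
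$$\|\nabla\Phi\|^2\le2\beta\Phi,\qquad \Phi(x)\le2\Phi(y)+\beta\|x-y\|^2.\tag{1}$$

**Constants.** Let
$$L=\lceil c_1\log(2ndr)\rceil,\qquad k=\lceil L^{c_0}d^{1/10}\rceil,\qquad A=k^{10}.$$
The letter $C$ denotes absolute constants independent of $c_0,c_1$, and $a\lesssim b$ means $a\le L^Cb$. First choose $c_0$ so that every such factor $L^C$ is at most $k$. Then choose $c_1$ so that $L$ exceeds any required constant and $e^{L/10}$ exceeds every polynomial in $n,r,A$ that occurs. "With high probability" means with probability at least $1-e^{-L/2}$.

**Noise sequence.** Given everything the learner has seen or drawn, including $X_t$, the noise has mean zero and $\mathbb E\exp(\epsilon_t^2)\le2$.

## 2 Algorithm

Translate so that $x_\circ=0$ and replace $f$ by $\frac12[f(x)-f(x_\star)+(\|x\|-r)_+]$. The original regret is at most twice the new total loss. The unknown constant is harmless because only differences of observations are used. From now on $f$ is $1$-Lipschitz, $f(x_\star)=0$, $f(0)\le r/2$ and $f(x)\ge(\|x\|-r)_+/2$.

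For $\rho\le r$, a vector $m$ and an invertible matrix $S$ form a **$\rho$-frame** if
$$\mathbb Ef(m+SG)\le\rho,\qquad w\big(S^{-1}\{f\le\rho\}\big)\le A/L^{3/4}.$$
The pair $(0,\frac r{2\sqrt d}I)$ is an $r$-frame. Given a frame, write $\varphi(x)=f(m+Sx/16)$. Let
$$P=L^3k^9,\qquad \ell=L^5k^8,\qquad B=L^{11}A,\qquad R=k^{-2}.$$

For parameters $(\varphi_0,\lambda,R_0,v,h)$, where $h$ is a known convex function, define the **surrogate**
$$s(y)=-\log\mathbb E\exp\big(-(\lambda F+h)(y+\sqrt vG)\big),\qquad F(x)=\mathbb E\varphi_0(x+R_0G).$$
We use three surrogates. Below, $\varepsilon$ is the current accuracy and $H_j$ is the sum of the first $j$ cut penalties, with $H_0=0$.

| Surrogate | $\varphi_0$ | $\lambda$ | $R_0$ | $v$ | $h$ |
|---|---|---|---|---|---|
| $V$ (coarse) | $\varphi$ | $A/\rho$ | $1$ | $1$ | $0$ |
| $\phi_{j,\xi}$ (coarse) | $\varphi$ | $A/\rho$ | $1$ | $k^4$ | $H_j+\langle\xi,\cdot\rangle+A$ |
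| $U$ (fine) | $\varphi(2\,\cdot)$ | $LB/\varepsilon$ | $R$ | $1$ | $0$ |

A **call** to $s$ at $y$ estimates $\nabla s(y)$ as follows.

> **Call.** Put $\chi=L^2\lambda/R_0^2+rA^7$, $\eta=1/(\lambda\chi)$, $b=R_0\sqrt{2\chi/\lambda}$ and $x=y$. Repeat $\lceil Lv/\eta\rceil$ times:
> 1. Draw a standard Gaussian $W$ and query $\varphi_0$ at $x\pm R_0W$. Let $D$ be half the difference of the observations.
> 2. Clip $D$ to $[-b,b]$, giving $\bar D$. Draw a sign $\varsigma$ with mean $\bar D/b$.
> 3. Set $x\leftarrow x-\eta\big[\frac\lambda{R_0}(b\varsigma+D-\bar D)W+\nabla h(x)+\frac{x-y}v\big]$.
>
> Return $(y-x-G)/v$.

The next routine halves the level of a frame.

> **Reshape.** Put $\sigma=L^7$, $N=LA$ and $x_1=0$. For $i\le N$, draw a standard Gaussian $G_i$ and call $V$ at $x_i\pm\sigma G_i$ to get $g_i^\pm$. Let $x_{i+1}$ be the projection of $x_i-g_i^+/10$ onto $\{\|x\|\le A\}$. Set
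> $$\hat p=\frac1N\sum_i(x_i-g_i^+),\qquad \hat Q=I-\frac1{2N\sigma}\sum_i(g_i^+-g_i^-)G_i^\top .$$
> Return $\big(m+S\hat p/16,\ S(I+L\hat Q)/96\big)$.

Optimisation uses an accelerated step on a surrogate $\Phi$ with $v=\omega^{-2}$. Calls to $V$ limit the effect of the noise.

> **Step$(\Phi,\omega,\Lambda,\tau;y,a)$.** Put $\alpha=1/(4\omega^2\tau)$, $J=\lceil2\omega\tau\rceil$ and $\theta=2^{1/J}$. Call $\Phi$ at $x=(1-\alpha)y+\alpha a$ to get $g$. Starting from $q_0=a$, call $V$ at $q_i/\Lambda$ to get $g_i$ and set
> $$q_{i+1}=\arg\min_q\ \langle g+\omega g_i,q\rangle+\frac{\|q-a\|^2}{4\tau}+\frac{\|q-q_i\|^2}{4\tau(\theta-1)}.$$
> Stop at $q_{J'}$, where $J'=J$ unless interrupted. Let $\bar q$ be the average of $q_1,\dots,q_{J'}$ with weights proportional to $\theta^i$. Return $y^+=(1-\alpha)y+\alpha\bar q$ and $z^+=q_{J'}$.

The fine level either improves the current point $y$ or cuts off a proposal $\hat z$.

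> **Separate$(y,\hat z)$.** Start from $z=\hat z$ and iterate $(y,z)\leftarrow\mathrm{Step}(U,1,1,k^4;y,z)$ at most $k^2$ times. If some $\|q_i-\hat z\|>3\ell$, interrupt that step and make it the last. After each step:
> 1. Call $U$ at $y^+$. The average of the actions played in this call is a *candidate*. Test it by playing it for as many rounds as the call took.
> 2. Call $U$ at $x$ again to get $g'$. Add $\langle g',y^+-y\rangle+\frac12\|y^+-x\|^2$ to a running total. If the total is at most $-\ell^2/(4k^8)$, return the *descent* $y^+$.
>
> If there was no descent, return the *direction* $(z-\hat z)/\|z-\hat z\|$.

Proposals come from randomly perturbed coarse problems.

> **Solve$(j,\xi,c,y^\circ)$.** Put $\omega=k^{-2}$ and $\tau=k^2\sqrt P/2$, so that $\tau=\alpha P$. Start from $(y_0,z_0)=(y^\circ,c)$. While $\Lambda_i=(1-\alpha)^i/\omega>1$, set
> $$(y_{i+1},z_{i+1})=\mathrm{Step}\big(\phi_{j,\xi},\omega,\Lambda_i,\tau;\ y_i,\ (1-\alpha)z_i+\alpha c\big).$$
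> For the final pair $(y,z)$, return $y$ and $\gamma=(\gamma^z,\gamma^y)=(c-z,\,c-y)/P$.

Write $\gamma_j(\xi)$ for the output of a new run of $\mathrm{Solve}(j,\xi,c_j,y_j^\circ)$. Each sample, update or difference below uses its own standard Gaussian $\xi$.

> **Propose$(j)$.** If $j=0$, let $c_0=y_0^\circ=0$ and let $\hat\gamma_0$ be the average of $k^3$ samples $\gamma_0(\xi)$. Otherwise:
> 1. Starting from $c=c_{j-1}$, make $k$ updates
> $$c\leftarrow c-\tfrac PL\big(\hat\gamma^z_{j-1}+\gamma^z-\gamma^z_{j-1}(\xi)+c/A\big),$$
> with $\gamma$ from $\mathrm{Solve}(j,\xi,c,y^\circ_{j-1})$. Let $c_j$ be the average of the $k$ points at which updates were computed.
> 2. Let $y_j^\circ$ be the point returned by $\mathrm{Solve}(j,\xi,c_j,y^\circ_{j-1})$.
> 3. Let $j'$ be $j$ with its lowest nonzero binary digit cleared. Let $\hat\gamma_j$ be $\hat\gamma_{j'}$ plus the average of $(j-j')k$ differences $\gamma_j(\xi)-\gamma_{j'}(\xi)$.
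>
> Return $\hat z_j=c_j-(P+k^4)\hat\gamma_j^y$.

A trial tries to improve an incumbent $\bar x$ with $f(\bar x)\le\varepsilon$.

> **Trial$(\bar x,\varepsilon)$.** Let $\rho$ be the largest of $r,r/2,\dots$ not exceeding $\varepsilon/(L^{12}R)$. Apply Reshape to the initial frame $\log_2(r/\rho)$ times. Put $y=(8-R)S^{-1}(\bar x-m)$. For $j=0,\dots,k^2$:
> 1. Compute $\hat z_j=\mathrm{Propose}(j)$.
> 2. Run $\mathrm{Separate}(y,\hat z_j)$ until it returns a direction $\nu_j$. Replace $y$ only when a descent is returned.
> 3. Set $H_{j+1}=H_j+h_j$, where $h_j(x)=\log\big(1+\exp(\ell-\langle\nu_j,x-\hat z_j\rangle)\big)$.
>
> Quit if an operation is undefined or there are more than $16L^2k^2$ descents.

> **Main algorithm.** Start with $\bar x=0$ and $\varepsilon=r$. While $\varepsilon\ge d^{7/5}/\sqrt n$:
> 1. Run $L$ trials, following each of their actions by a play of $\bar x$. Abandon a trial if its summed observed differences exceed $2\mathcal R$ or it requests an action of norm above $3\mathcal R$. The budget $\mathcal R$ is given by Lemma 12.
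> 2. Replace $\bar x$ by the fully tested candidate with the smallest average difference, if there is one. Halve $\varepsilon$.
>
> Play $\bar x$ in all remaining rounds.

Two features deserve comment.

- (a) The random sign makes the update noise nearly Gaussian with known variance. A call therefore simulates a Langevin diffusion without knowing the law of the noise.
- (b) The amortised computation is $\tilde O(d^2)$ operations per round.

## 3 Surrogate loss function

Fix a $\rho$-frame. Since $\mathbb E\|SG\|\le\mathbb E\|m+SG\|\le3r$, we have $\|S\|\le4r$. Both choices of $\varphi_0$ are therefore $r$-Lipschitz. In the next two lemmas, the parameters are those in the table, and $h$ is convex and $A$-smooth with $h\ge-\lambda F/2$. Define
$$\psi_h(p)=\inf\big\{\mathbb E_\mu[\lambda F+h]+\mathrm{KL}(\mu\,\|\,\mathcal N(p,vI)):\ \mu\text{ has mean }p\big\}.$$

**Lemma 4** (proof in Appendix A).

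- (a) *$s$ is nonnegative, convex and $1/v$-smooth.*
- (b) *$s(y)=\min_p\psi_h(p)+\|p-y\|^2/(2v)$, attained at $p=y-v\nabla s(y)$.*
- (c) *$\lambda F+h\le\psi_h\le\lambda F+h+dL$.*
- (d) *$\psi_{h+h'}\ge\psi_h+h'$ for convex $h'$, with equality if $h'$ is affine.*

An **ideal call** returns $(y-Z-G)/v$, where $Z$ has density proportional to $\exp(-\lambda F-h-\|\cdot-y\|^2/(2v))$. By Caffarelli's theorem [14], $Z$ is a $\sqrt v$-Lipschitz image of a standard Gaussian. The output is thus $\nabla s(y)+\zeta/\sqrt v$, where $\zeta$ is a centred $2$-Lipschitz image of a standard Gaussian. The **weight** of a call is $\mathsf w=v(s(y)+A)$.

**Lemma 5** (proof in Appendix B). *Given the past, a call has expected total loss at most $CL\chi\mathsf w$. Its output is within total variation distance $L\mathsf w/A^3$ of the ideal output.*

In the rest of this section and in Section 4, $\lambda$ and $F$ refer to the coarse level. Let $K=\{\varphi\le\rho\}$ and let $o$ correspond to $x_\star$. Then $0,o\in K$. Define
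$$\Omega=\Big\{\zeta:\ \|\zeta\|^2\le A/L,\ \ \sup_{x\in K}|\langle\zeta,x\rangle|\le A/16\Big\}.$$

**Lemma 6.** *The set $\Omega$ contains all unit vectors. With high probability it contains any given centred $2$-Lipschitz image of a standard Gaussian. For all $\zeta\in\Omega$ and all $x$,*
$$|\langle\zeta,x\rangle|\le A+\tfrac18\min\big(\lambda F(x),V(x)\big).$$

*Proof.* We have $w(K)\le16A/L^{3/4}$. By Fact 13 in Appendix E, $K$ has diameter at most $3w(K)$, and with high probability the supremum is at most $C\sqrt Lw(K)$ and $\|\zeta\|^2\le CdL$. This gives the first two claims.

By convexity, $o+(x-o)/(1+\varphi(x)/\rho)\in K$. Since $\varphi\le F$, it follows that $|\langle\zeta,x\rangle|\le A/4+\lambda F(x)/8$. For the bound with $V$, apply this at $p=x-\nabla V(x)$. Then use $|\langle\zeta,x-p\rangle|\le4\|\zeta\|^2+\|x-p\|^2/16$ and Lemma 4bc. ∎

## 4 Proof of Theorem 1

Fix a trial with $n^{-1/2}\le\varepsilon\le r$ and $f(\bar x)\le\varepsilon$. The analysis holds for any $R\in[k^{-2},k^{-1}]$, and in that range $\rho\ge\varepsilon$. Until Step 6 all calls are ideal.

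### Step 1: The frame

**Lemma 7** (proof in Appendix C). *With high probability, Reshape turns a $\rho$-frame into a $\rho/2$-frame using weight $\lesssim A^2$.*

Assume now that the frame is valid. In Steps 2–5, draw every $\zeta$ and $\xi$ conditioned to lie in $\Omega$. Condition the noise in $g'$ also on $|\langle\zeta,y^+-y\rangle|\le L\|y^+-y\|$. This changes the law of the trial by at most $e^{-L/4}$ in total variation.

Since $\mathbb E\varphi(16G)\le\rho$, convexity gives
$$\mathbb E\varphi\big((1-\kappa)z+16\kappa G\big)\le(1-\kappa)\varphi(z)+\kappa\rho\qquad(0\le\kappa\le1).\tag{2}$$
Let $u_\star=(1-R/8)o/2$. Use (2) with $\kappa=R/8$ and $\kappa=1/16$, together with Lemma 4. For the initial point $y$ of the trial we obtain
$$U(u_\star)\le A,\quad U(y)\le2LB,\quad \lambda F(u_\star)\le A,\quad V(u_\star),V(0)\le2A,\quad \|u_\star\|,\|y\|\le A.\tag{3}$$

### Step 2: One accelerated step

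Let $\tilde V(q)=\omega\Lambda V(q/\Lambda)$, and let $\tilde V_{\rm av}$ be the average of $\tilde V(q_i)$ with the weights defining $\bar q$. Put $\tau'=2\tau(1-\theta^{-J'})$, which equals $\tau$ when $J'=J$. Define
$$E=\langle\nabla\Phi(x),y^+-y\rangle+\tfrac{\omega^2}2\|y^+-x\|^2,\qquad \mathcal S=\tilde V_{\rm av}+\|\bar q-a\|^2/\tau .$$

**Lemma 8.** *We have $E\ge\Phi(y^+)-\Phi(y)$, and for every $u$,*
$$\frac{1-\alpha}\alpha E+\Phi(y^+)-\Phi(u)+\frac{\mathcal S}8+\frac{\|z^+-u\|^2-\|a-u\|^2}{2\tau'}\le2\omega V(u)+7\omega\Lambda A.\tag{4}$$
*Moreover, $\sum_{i=1}^{J'}V(q_i/\Lambda)\le6\tau'\mathcal S/\Lambda$, $\ V(a/\Lambda)\le3\tau\mathcal S/\Lambda$ and $\Phi(x)\le2\Phi(y^+)+\alpha\mathcal S$.*

*Proof.* Let $\beta=1/(4\tau(\theta-1))\ge\omega/2$. Optimality of $q=q_{i+1}$ gives
$$\langle g+\omega g_i,q-u\rangle+\frac{\|q-a\|^2-\|u-a\|^2}{4\tau}+\beta\|q-q_i\|^2+\theta\beta\|q-u\|^2-\beta\|q_i-u\|^2=0.$$
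The function $\tilde V$ is convex and $\omega$-smooth, so
$$\tilde V(q)-\tilde V(u)\le\langle\nabla\tilde V(q_i),q-u\rangle+\beta\|q-q_i\|^2.$$
By Lemma 6, each of the two noise terms is at most $(\tilde V(q)+\tilde V(u))/8+2\omega\Lambda A$. Convexity and (3) give $\tilde V(u)\le\omega V(u)+2\omega\Lambda A$. Averaging with weights $\theta^i$ and telescoping,
$$\langle\nabla\Phi(x),\bar q-u\rangle+\frac34\tilde V_{\rm av}+\frac{\|\bar q-a\|^2}{4\tau}+\frac{\|z^+-u\|^2-\|a-u\|^2}{2\tau'}\le2\omega V(u)+7\omega\Lambda A.$$

For every $u'$,
$$\Phi(y^+)-\Phi(u')\le\langle\nabla\Phi(x),y^+-u'\rangle+\tfrac{\omega^2}2\|y^+-x\|^2.$$
Taking $u'=y$ gives the bound on $E$. Now take $u'=u$ and use $\frac{1-\alpha}\alpha(y^+-y)=\bar q-y^+$ and $y^+-x=\alpha(\bar q-a)$. This yields
$$\frac{1-\alpha}\alpha E+\Phi(y^+)-\Phi(u)\le\langle\nabla\Phi(x),\bar q-u\rangle+\frac{\|\bar q-a\|^2}{8\tau},$$
and (4) follows.

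The averaging weights differ by at most a factor of two, $\omega\tau\ge1$, and $J'\le3\omega\tau'$. These facts and (1) give the last three claims. ∎

### Step 3: Descent or separation

Call $\hat z$ **regular** if $\|\hat z\|\le L^3A$ and $V(\hat z)\le L^9k^{18}$.

**Lemma 9.** *Suppose $\hat z$ is regular, $\|y\|\le2L^3A$ and $U(y)\le2LB$. Then Separate has these properties.*

- (a) *Its coarse weight is $\lesssim k^{18}$ and its fine weight is $\lesssim k^{12}$.*
- (b) *A descent has norm at most $2L^3A$ and lowers $U$ by at least $\ell^2/(8k^8)$.*
- (c) *If there is no descent and every $y^+$ has $U(y^+)>B$, the direction $\nu$ satisfies $\langle\nu,u_\star-\hat z\rangle\ge\ell$.*

*Proof.* Here $\tau=k^4$ and $\alpha=1/(4k^4)$. We use (4) with $u=u_\star$.

(a) On the ball of radius $3\ell$ about $\hat z$, the function $\|\cdot-u_\star\|^2$ varies by $\lesssim k^{18}$. Sum (4) over any initial run of steps that stay in this ball, using $E\ge U(y^+)-U(y)$. This gives $U(y^+)\lesssim A$ and $\tau\sum\mathcal S\lesssim k^{18}$, and then $U(x)\lesssim A$.

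If a step leaves the ball, apply (4) to that step truncated one inner iteration earlier, if any remain. Since $E\ge-U(y)$, we get $\tau'\mathcal S\lesssim k^{18}$. Every call to $V$ is at $\hat z$ or at an inner iterate covered by these bounds. There are $\lesssim k^6$ such calls, so Lemma 8 bounds the coarse weight.

By induction, all iterates have norm at most $2L^3A$. Indeed, (1) gives $U(x)\lesssim A+(\alpha A)^2\lesssim k^{12}$. Hence $\|g\|+\|g_i\|\lesssim k^9$, and even an exiting iterate is within distance $\lesssim k^9$ of $\hat z$. By (1) again, $U(y^+)\lesssim k^{12}$ in an exiting step. The fine weight is therefore $\lesssim k^2A+k^{12}$.

(b) The running total differs from $\sum E$ by at most $4\alpha k^2L^4A\le\ell^2/(8k^8)$. Since $\sum E$ bounds the change in $U$ from above, the claim follows.

(c) All partial sums of $E$ are at least $-3\ell^2/(8k^8)$. Only the last step can have $\tau'<\tau$, so $\sum\tau'E\ge-3\tau\ell^2/(8k^8)$. Let $\Delta$ be the final value of $z-\hat z$. Multiply (4) by $2\tau'$, sum, and use (3):
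$$2\langle\Delta,u_\star-\hat z\rangle-\|\Delta\|^2\ge B\sum\tau'-3\ell^2.$$
If no step leaves the ball, then $B\sum\tau'=L\ell^2$ and the right side is at least $\ell^2$. Otherwise $\|\Delta\|\ge3\ell$. In both cases $\Delta\neq0$ and $\langle\Delta,u_\star-\hat z\rangle\ge\ell\|\Delta\|$. ∎

### Step 4: The perturbed problems

From now on $\omega=k^{-2}$. Define
$$M_j(c,\xi)=\min_y\ \phi_{j,\xi}(y)+\frac{\|y-c\|^2}{2P}.$$
This is convex and $1/P$-smooth in $c$, and the minimiser is $Y(c)=c-P\nabla M_j(c,\xi)$. In this step we drop $j$ and $\xi$.

Let $p=Y(c)-k^4\nabla M(c)$. Lemma 4 gives $\lambda F(p)\le2\phi(Y(c))$. Since $k^8\le P$,
$$V(Y(c))\le\lambda F(p)+dL+\tfrac12\|Y(c)-p\|^2\le2M(c)+A.\tag{5}$$

**Lemma 10.** *Let $\Gamma(y)=\phi(y)+\|y-c\|^2/(2P)$ and $\Psi=\Gamma(y^\circ)+LA$. Solve uses weight $\lesssim k^7\Psi$, and its output satisfies:*

- (a) *$\Gamma(y)\le M(c)+C\omega\Psi$;*
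- (b) *for every $c'$,*
$$M(c')\ge M(c)+\langle\gamma^z,c'-c\rangle+\tfrac P2\|\gamma^z-\nabla M(c')\|^2-C\omega(\Psi+M(c'));$$
- (c) *both $\gamma^z$ and $\gamma^y$ are within $\sqrt{C\omega\Psi/P}$ of $\nabla M(c)$.*

*Proof.* For $a=(1-\alpha)z_i+\alpha c$ we have
$$\begin{aligned}
\|a-u\|^2&\le(1-\alpha)\|z_i-u\|^2+\alpha\|c-u\|^2-\alpha\|a-c\|^2,\\
\|y_{i+1}-c\|^2&\le(1-\alpha)\|y_i-c\|^2+\alpha\|\bar q-c\|^2,\\
(1-8\alpha)\|\bar q-c\|^2&\le\|a-c\|^2+\|\bar q-a\|^2/(8\alpha).
\end{aligned}$$
Define
$$\mathcal E_i=\phi(y_i)+\frac{(1-8\alpha)\|y_i-c\|^2+\|z_i-u\|^2}{2P}-\Gamma(u).$$
Multiplying (4) by $\alpha$ and using $\tau=\alpha P$ gives
$$\mathcal E_{i+1}+\tfrac\alpha{16}\mathcal S_i\le(1-\alpha)\mathcal E_i+2\alpha\omega V(u)+7\alpha(1-\alpha)^iA.$$
There are $N\le L/\alpha$ steps, so for $i\le N$,
$$\mathcal E_i+\frac\alpha{16}\sum_{i'<i}(1-\alpha)^{i-1-i'}\mathcal S_{i'}\le C(1-\alpha)^i\Psi+2\omega V(u).\tag{6}$$
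Take $i=N$ and $u=Y(c')$. Using (5) and $(1-\alpha)^N\le\omega$,
$$(1-8\alpha)\Gamma(y)+\frac{\|z-u\|^2}{2P}\le\Gamma(u)+C\omega(\Psi+M(c')).$$
Since $\alpha\le\omega$ and $M(c)\le\Psi$, the choice $c'=c$ gives (a). For (b), use $\Gamma(y)\ge M(c)$ and
$$\|z-u\|^2+\|u-c'\|^2-\|u-c\|^2=P^2\|\gamma^z-\nabla M(c')\|^2+2P\langle\gamma^z,c'-c\rangle.$$
Part (c) follows from (b) with $c'=c$, and from (a) by strong convexity of $\Gamma$.

For the weight, take $u=Y(c)$, so that $\mathcal E_i\ge-8\alpha\Psi$. Then (6) gives $\phi(y_i)+\alpha\mathcal S_i\le C\Psi$ and $\alpha\sum_i\mathcal S_i/\Lambda_i\le C\omega\Psi$. By Lemma 8, the calls to $V$ have weight $\lesssim\omega P\Psi$ and those to $\phi$ have weight $\lesssim k^4N\Psi$. Both are $\lesssim k^7\Psi$. ∎

### Step 5: There are few cuts

**Lemma 11.** *Suppose that after each proposal an adaptive opponent either stops or supplies a unit vector $\nu_j$ with $\langle\nu_j,u_\star-\hat z_j\rangle\ge\ell$. With probability at least $0.9$, fewer than $k^2$ vectors are supplied, all proposals are regular, and Propose uses total weight $\lesssim A^2$.*

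*Proof.* Sums run over the stages $j\le k^2$ that are reached.

*The potential.* Define
$$\Pi_j(c)=\mathbb E_\xi M_j(c,\xi)+\frac{\|c\|^2}{2A}.$$
Let $c_j^*$ be its minimiser and $\pi_j$ its minimum. Put $\delta_j=\pi_j-\pi_{j-1}$, with $\delta_0=0$, and $\gamma_j^*(\xi)=\nabla M_j(c_j^*,\xi)$. Write $\Delta_j(c)=\Pi_j(c)-\pi_j$ and $\Delta_j=\Delta_j(c_j)$.

Each cut has $h_j\ge0$ and $h_j(u_\star)\le1$. By (3) and Lemma 4,
$$0\le\pi_0\le\pi_1\le\dots\le CA.$$
The number $\pi_j$ is also the minimum of
$$\mathbb E_\xi\Big[\phi_{j,\xi}(c-Pg(\xi))+\tfrac P2\|g(\xi)\|^2\Big]+\frac{\|c\|^2}{2A}$$
over points $c$ and functions $g$. This objective is strongly convex and increases with $j$. Hence, for $i\le j$,
$$\frac P2\mathbb E_\xi\|\nabla M_j(c,\xi)-\gamma_i^*\|^2+\frac{\|c-c_i^*\|^2}{2A}\le\Pi_j(c)-\pi_i.\tag{7}$$

*Warm starts.* Lemma 6 gives $h_j(x)\le1+\|x-u_\star\|\le3A+\lambda F(x)$, so $\psi_{H_{j+1}}\le2\psi_{H_j}+3A$. It also gives
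$$\tfrac12\psi_{H_j}\le\psi_{H_j}+\langle\xi,\cdot\rangle+A\le2\psi_{H_j}+2A.$$
Thus, for all $\xi,\xi'\in\Omega$,
$$\phi_{j,\xi}\le\phi_{j+1,\xi}\le C(\phi_{j,\xi'}+A),\quad\text{and likewise for }M.\tag{8}$$
Let $\Psi_j$ be the supremum over $\xi\in\Omega$ of the quantity $\Psi$ for $\mathrm{Solve}(j,\xi,c_j,y_j^\circ)$. By (7), (8) and $A/P\le k$, a run of $\mathrm{Solve}(j,\xi,c,y^\circ_{j-1})$ has
$$\Psi\le C\Psi_{j-1}+Ck\big(\Delta_j(c)+\Delta_{j-1}+\delta_j\big).\tag{9}$$
Lemma 10a then gives
$$\Psi_j\le\tfrac12\Psi_{j-1}+C(LA+\Delta_j+\Delta_{j-1}),\qquad \Psi_0\le CLA.\tag{10}$$

*The tree.* Let $e_j$ be $\hat\gamma_j$ minus the mean of a new sample $\gamma_j(\xi)$, and put $Z_j=\Delta_j+\omega\Psi_j$. By (7) and Lemma 10c, the average formed at stage $j\ge1$ has conditional variance at most
$$\frac{C(Z_j+Z_{j'}+\pi_j-\pi_{j'})}{P(j-j')k}.$$
Its error enters at most $j-j'$ of the $e_i$. The average at stage $0$ has variance at most $C(Z_0+A)/(Pk^3)$ and enters all of them.

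Each $e_i$ is a sum of at most $L$ such errors. Each index occurs as $j'$ at most $L$ times and lies in at most $L$ intervals $(j',j]$. Since $A/(Pk)=L^{-3}$,
$$\mathbb E\sum_jA\|e_j\|^2\le\frac CL\Big(A+\mathbb E\sum_jZ_j\Big).\tag{11}$$

*The centres.* Consider an update $c^+=c-(P/L)\hat g$ at stage $j$ and condition on the past. Lemma 10b with $c'=c_j^*$ gives
$$\Delta_j(c)+\frac{\|c-c_j^*\|^2}{2A}+\frac P2\mathbb E\|\gamma^z-\gamma_j^*\|^2\le\langle\mathbb E\hat g-e^z_{j-1},c-c_j^*\rangle+C\omega\mathbb E\Psi.$$
Since $\mathbb E\gamma_j^*=-c_j^*/A$, equation (7) and Lemma 10c give
$$\mathbb E\|\hat g\|^2\le C\Big(\|e_{j-1}\|^2+\mathbb E\|\gamma^z-\gamma_j^*\|^2+\frac{Z_{j-1}+\delta_j}P+\frac{\|c-c_j^*\|^2}{A^2}\Big).$$
Expand the square and use Young's inequality, $P\le A$ and (9):
$$\frac L{2P}\big(\mathbb E\|c^+-c_j^*\|^2-\|c-c_j^*\|^2\big)\le-\frac{\Delta_j(c)}2+\frac CL(\Delta_{j-1}+\delta_j)+C\omega\Psi_{j-1}+CA\|e_{j-1}\|^2.$$
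Let $\bar\Delta_j\ge\Delta_j$ be the average of $\Delta_j(c)$ over the $k$ updates, with $\bar\Delta_0=\Delta_0\le CA$. By (7), $\|c_{j-1}-c_j^*\|^2\le4A(\Delta_{j-1}+\delta_j)$. Telescoping, conditionally on the start of the stage,
$$\mathbb E\bar\Delta_j\le\frac CL(\Delta_{j-1}+\delta_j)+C\omega\Psi_{j-1}+CA\|e_{j-1}\|^2.$$
By (10), $\sum_j\omega\Psi_j\le CLA+C\omega\sum_j\Delta_j$. Combining these bounds with (11) gives
$$\mathbb E\mathcal T\le CLA,\qquad\text{where }\ \mathcal T=\sum_j\big(\bar\Delta_j+\omega\Psi_j+A\|e_j\|^2+\delta_j\big).\tag{12}$$

*Each cut contributes to $\mathcal T$.* We claim that whenever $\nu_j$ is supplied,
$$\Delta_j+\omega\Psi_j+A\|e_j\|^2+\delta_{j+1}\ge L^2k^8.\tag{13}$$
Suppose not, and put $P'=P+k^4$. By Lemma 4bd,
$$M_j(c,\xi)=A+\min_p\ \psi_{H_j}(p)+\langle\xi,p\rangle+\frac{\|p-c\|^2}{2P'}.$$
Hence $D(c,\xi)=M_{j+1}(c,\xi)-M_j(c,\xi)$ is nonnegative and depends only on $c-P'\xi$.

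Let $c'=c_j-P'\nu_j/L$. Since $h_j(p)\ge(\ell-\langle\nu_j,p-\hat z_j\rangle)/L$, Lemma 4d gives
$$M_{j+1}(c',\xi)\ge M_j(c_j,\xi)+\frac\ell L-\frac{P'}L\langle\nu_j,\hat\gamma_j^y\rangle+\frac{P'}{2L^2}.$$
Evaluating the definition of $M_j(c',\xi)$ at the output of a new run of Solve gives
$$M_j(c',\xi)\le M_j(c_j,\xi)+C\omega\Psi_j-\frac{P'}L\langle\nu_j,\gamma_j^y(\xi)\rangle+\frac{P'^2}{2L^2P}.$$
Subtract and average:
$$\mathbb E_\xi D(c',\xi)\ge\frac{\ell-P'\|e_j\|}L-k^4-C\omega\Psi_j\ge\frac{L^4k^8}2.$$

By (7), $\|c_{j+1}^*-c'\|\le2P'/L$. Moving from $c'$ to $c_{j+1}^*$ therefore amounts to shifting $\xi$ by a vector of norm at most $2/L$. Outside an event of probability $Ce^{-L/2}$, both the shifted and unshifted vectors lie in $\Omega$ and their Gaussian densities differ by at most a factor of two. On $\Omega$ we have $D(c',\xi)\le CA$, by (1) and (8). Consequently
$$\delta_{j+1}\ge\mathbb E_\xi D(c_{j+1}^*,\xi)\ge\tfrac12\mathbb E_\xi D(c',\xi)-1>L^2k^8.$$
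This contradiction proves (13).

*Conclusion.* By (12) and Markov's inequality, $\mathcal T\le CLA$ with probability at least $0.9$. On this event, (13) rules out $k^2$ cuts and (10) gives $\Psi_j\le CLA$. There are $\lesssim k^3$ runs of Solve. By (9) and Lemma 10, their total weight is $\lesssim k^7(k^3A+k^2\mathcal T)\lesssim A^2$.

Finally, let $\bar Y=c_j-P\,\mathbb E_\xi\nabla M_j(c_j,\xi)$. By (5), $V(\bar Y)\le CLA$, and so $\|\bar Y\|\le CLA$ by Lemma 6. Lemma 10c and $\|e_j\|^2\le CL$ give $\|\hat z_j-\bar Y\|\le LP$. With (1), this shows that $\hat z_j$ is regular. ∎

### Step 6: Bounding the regret

We now return to the real calls.

**Lemma 12.** *There are deterministic bounds*
$$\mathcal N\lesssim\frac{A^3R^2+A^{12/5}R^{-2}}{\varepsilon^2}+\frac{rA^9}\varepsilon,\qquad \mathcal R\lesssim\frac{A^3R+A^{12/5}R^{-2}}\varepsilon+rA^9,$$
*with $\mathcal R\ge r+\mathcal N\varepsilon+L\sqrt{\mathcal N}$, such that a trial uses at most $\mathcal N$ rounds. With probability at least $2/3$, it finishes testing a candidate of loss at most $\varepsilon/4$ before its total loss exceeds $\mathcal R$.*

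*Proof.* The sum of $v$ is $\lesssim A$ over coarse calls and $\lesssim k^4$ over fine calls. The parameter $\lambda$ is $\lesssim AR/\varepsilon+A/r$ for coarse calls and $\lesssim A/\varepsilon$ for fine calls. A call takes $\lesssim v\lambda\chi$ rounds, which gives $\mathcal N$.

In the ideal process, let the opponent of Lemma 11 run Separate. It stops at an irregular proposal or at the first $y^+$ with $U(y^+)\le B$. Its cuts are valid by Lemma 9c. By (3) and Lemma 9b, the limit on descents is never exceeded.

By Lemmas 7, 9 and 11, with probability at least $0.89$ the ideal process reaches a call at such a $y^+$. Up to and including that call, its coarse weight is $\lesssim A^2$ and its fine weight is $\lesssim k^{14}=A^{7/5}$.

Couple the real and ideal calls while the frames are valid and these weight bounds hold. By Lemma 5 the coupling fails with probability $\lesssim1/A$. The expected loss of the calls started in this period is at most a polylogarithmic multiple of the stated expression for $\mathcal R$. By convexity, the tests at most double the loss. Markov's inequality therefore gives a suitable $\mathcal R$ with failure probability $0.01$.

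Given the start of the successful call, its candidate has expected loss at most $C(B+A)\varepsilon/(LB)\le C\varepsilon/L$, by Lemma 5 and convexity. Another use of Markov's inequality completes the proof. ∎

If the horizon arrives early, imagine the algorithm continuing with noiseless observations. This only adds nonnegative losses.

With high probability, all partial sums of the noise in a trial are at most $L\sqrt{\mathcal N}\le\mathcal R$ in absolute value. A trial is then not abandoned while its loss is at most $\mathcal R$, and an action of norm above $3\mathcal R$ would itself have loss above $\mathcal R$. Every permitted action has loss at most $4\mathcal R$. So every trial, including its plays of $\bar x$, loses at most $C\mathcal R$.

Each test lasts at least $L^2/\varepsilon^2$ rounds. With high probability every completed test is therefore accurate to $\varepsilon/8$. Except with probability $2^{-L}$, some trial tests a candidate of loss at most $\varepsilon/4$. The next incumbent then has loss at most $\varepsilon/2$.

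There are at most $L$ epochs, so all of this holds with probability at least $1-1/n$. For $R=k^{-2}=A^{-1/5}$, an epoch costs $\tilde O(d^{14/5}/\varepsilon+rd^9)$. Summing over $\varepsilon\ge d^{7/5}/\sqrt n$ gives the bound in Theorem 1. The remaining rounds cost at most $d^{7/5}\sqrt n$. ∎

## 5 Discussion

**Dependence on the dimension.** We do not determine the minimax exponent: a factor $d^{1/15}$ separates Theorem 1 from the lower bound. In our accounting, $d$ coarse and $d^a$ fine calls give exponent $4/3+a/6$. The values $a=1$, $1/2$ and $2/5$ correspond to $3/2$, $17/12$ and $7/5$.

**Short horizons.** The additive term and the logarithms were not optimised, and the algorithm is not practical. Ignoring logarithms, Theorem 1 is at least as strong as the bound of [1] for every $r$ once $n\ge d^{17}$.

**Constraints and adversaries.** Corollary 3 needs a Lipschitz loss, so it does not cover the non-Lipschitz setting of Peng and Wu. The cuts rely on the loss being fixed, and we claim nothing for adversarial losses.

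## References

1. T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.
2. H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506.
3. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
4. N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
5. Nguyen Duc Hai and Do Ngoc Tuan. On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
6. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
7. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
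8. G. Lan. Gradient sliding for composite optimization. Math. Programming, 2016.
9. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
10. R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
11. H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
12. P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
13. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
14. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
15. M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

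## Appendix A. Proof of Lemma 4

Nonnegativity follows from $\lambda F+h\ge0$. Convexity follows from Prékopa's theorem that marginals of log-concave functions are log-concave. With $Z$ as in the ideal call, differentiation gives $\nabla s=(y-\mathbb EZ)/v$ and $\nabla^2s=I/v-\operatorname{Cov}(Z)/v^2$. This proves (a).

The Gibbs variational principle says that $s(y)$ is the minimum of $\mathbb E_\mu[\lambda F+h]+\mathrm{KL}(\mu\|\mathcal N(y,vI))$, attained at the law of $Z$. If $\mu$ has mean $p$, the divergence equals $\mathrm{KL}(\mu\|\mathcal N(p,vI))+\|p-y\|^2/(2v)$. This proves (b).

Jensen's inequality gives (d) and the lower bound in (c). The function $F$ is $r/R_0$-smooth and $\lambda r\ge1$. Hence $\lambda F+h+\|\cdot-y\|^2/(2v)$ is $\beta$-smooth with $\beta=3\lambda rA$. Taking $\mu=\mathcal N(p,I/\beta)$ bounds the excess in (c) by $\frac d2(1+\log(v\beta))\le dL$. ∎

## Appendix B. Proof of Lemma 5

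Let $\mathcal H=\lambda F+h+\|\cdot-y\|^2/(2v)$, so that $\mathcal H\ge\lambda F/2$. With $\beta$ as in Appendix A, $\eta\beta\le A^{-5}$. Write $x_i$ for the iterates.

**The update is nearly Gaussian.** Condition on the past and write $D=D_0+\epsilon$, where $D_0=\mathbb E[D\mid W]$. We have both $|D_0|\le r\|W\|$ and
$$|D_0|\le\tfrac12\big(\varphi_0(x_i+R_0W)+\varphi_0(x_i-R_0W)\big).$$
Splitting on the event $\|W\|^2\le A$ gives
$$\mathbb E[D_0^2(1+\|W\|^2)]\le2rA^{3/2}F(x_i)+e^{-L}.$$
Let $a(W)=\mathbb E[\varsigma\mid W]$. Then
$$b|a(W)|\le|D_0|+\mathbb E[(|\epsilon|-b)_+\mid W],\qquad |D-\bar D|\le|D_0|+(|\epsilon|-b)_+.$$
Since $b\ge L$, the conditional second moment of $(|\epsilon|-b)_+$ is at most $2e^{-L^2}$.

Relative to the Gaussian, $\varsigma W$ has density $1+(a(x)-a(-x))/2$. Its relative entropy is thus at most $\mathbb Ea(W)^2$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [15] couples it to a conditionally standard Gaussian $G_i$ with $\mathbb E\|\varsigma W-G_i\|^2\le2\mathbb Ea(W)^2$.

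The vector $(b\varsigma+D-\bar D)W/R_0$ has mean $\nabla F(x_i)$, and $\eta\lambda b/R_0=\sqrt{2\eta}$. Therefore
$$x_{i+1}=x_i-\eta\nabla\mathcal H(x_i)-\sqrt{2\eta}\,G_i-e_i,$$
where $e_i$ is conditionally centred and
$$\mathbb E\|e_i\|^2\le\frac{C\eta\lambda}{\chi R_0^2}\big(rA^{3/2}F(x_i)+e^{-L}\big)\le\eta A^{-5}(\mathcal H(x_i)+1).$$

**Loss.** Let $p$ minimise $\mathcal H$. By Lemma 4, $\mathcal H(p)\le s(y)$ and $\|y-p\|^2\le2vs(y)$. Expanding the square and using (1),
$$\mathbb E\|x_{i+1}-p\|^2\le\mathbb E\|x_i-p\|^2-\eta\,\mathbb E\mathcal H(x_i)+\eta(2s(y)+5d).$$
Hence $\eta\sum_i\mathbb E[\mathcal H(x_i)+d]\le CL\mathsf w$. The expected loss is $2\sum_i\mathbb EF(x_i)\le CL\chi\mathsf w$.

**Accuracy.** Let $dZ_t=-\nabla\mathcal H(Z_t)\,dt+\sqrt2\,d\mathsf B_t$ with $Z_0=y$. Choose the Brownian motion to have increment $-\sqrt\eta\,G_i$ on $[i\eta,(i+1)\eta]$. On that interval put
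$$\delta_t=x_i-Z_{i\eta}-e_i-\int_{i\eta}^t\big(\nabla\mathcal H(x_i)-\nabla\mathcal H(Z_{t'})\big)dt'.$$
Its final value is $x_{i+1}-Z_{(i+1)\eta}$. Also
$$\varrho_t:=x_i-Z_t-\delta_t=e_i+(t-i\eta)\nabla\mathcal H(x_i)-\sqrt2(\mathsf B_t-\mathsf B_{i\eta})$$
satisfies $\mathbb E\|\varrho_t\|^2\le C\eta\,\mathbb E[\mathcal H(x_i)+d]$. Co-coercivity of $\nabla\mathcal H$ gives $\frac d{dt}\|\delta_t\|^2\le\frac\beta2\|\varrho_t\|^2$. Since $e_i$ is centred, summing over $i$ bounds the final mean squared distance by $CLA^{-5}\mathsf w$.

The potential $\mathcal H$ is $1/v$-strongly convex. Synchronous coupling puts the diffusion, after time at least $Lv$, within mean squared distance $2e^{-2L}\mathsf w$ of its stationary law, which is the law of $Z$. After adding $G$, total variation is at most the mean distance. This is at most $\sqrt{CLA^{-5}\mathsf w}\le L\mathsf w/A^3$, because $\mathsf w\ge A$. ∎

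## Appendix C. Proof of Lemma 7

**Estimation.** Let $\bar V(x)=\mathbb EV(x+\sigma G)$ and $Q=I-\frac1N\sum_i\nabla^2\bar V(x_i)$, so that $0\preceq Q\preceq I$. The vectors $\zeta_i^\pm=g_i^\pm-\nabla\bar V(x_i)$ are conditionally centred and $C\sigma$-subgaussian. Gaussian integration by parts gives $\mathbb E[\zeta_i^\pm G_i^\top]=\pm\sigma\nabla^2\bar V(x_i)$, conditionally on the past.

Apply the martingale Hoeffding and Bernstein inequalities on a net of the sphere. With high probability, $\|G_i\|^2\le CdL$, $\|\zeta_i^\pm\|^2\le C\sigma^2dL$, and
$$\Big\|\frac1N\sum_i\zeta_i^+\Big\|+\frac1A\Big|\frac1N\sum_i\langle\zeta_i^+,x_i\rangle\Big|+\sigma\|\hat Q-Q\|\le C\sigma\sqrt{dL/N}\le\frac1L.$$

Put $\bar v=\frac1N\sum_i\bar V(x_i)$. The projected gradient inequality and (1) give, for all $\|u\|\le A$,
$$\frac1N\sum_i\langle\nabla\bar V(x_i),x_i-u\rangle\le\frac{\bar v}5+\frac{CA}L.\tag{14}$$
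By (2), $\bar V(\frac{15}{16}o)\le A/16+dL+\sigma^2d/2$. Convexity and (14) then give $\bar v\le A/4$. In particular, the right side of (14) is at most $A$, and by (1) the weight is at most $CNA$.

We may write $I+L\hat Q=(I+LQ)T$ with $\|T-I\|\le1/2$. By Fact 13c it suffices to prove
$$\mathbb E\varphi\big(\hat p+\tfrac14(I+LQ)G\big)\le\rho/2,\qquad w\big((I+LQ)^{-1}K\big)\le7A/L.\tag{15}$$
Indeed, the new width is then at most $84A/L\le A/L^{3/4}$.

**The new Gaussian has small loss.** Fix the $x_i$ and define
$$\Theta_0(g)=\frac1N\sum_i\nabla V(x_i+\sigma g),\qquad \Theta_1(g)=\frac1N\sum_ix_i+\sigma g-\Theta_0(g).$$
Both maps are $\sigma$-Lipschitz. Their mean Jacobians are $\sigma(I-Q)$ and $\sigma Q$. Let $p=\mathbb E\Theta_1(G)$, so that $\|\hat p-p\|\le1/L$. By Lemma 4bc,
$$F(p)\le\mathbb EF(\Theta_1(G))\le\bar v/\lambda\le\rho/4.$$
Apply Lemma 14 to $\Theta_1$ and consider the four points
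$$p+LQG+R_1+R_2,\qquad p-R_1-R_2,\qquad p+G,\qquad p+4(\hat p-p).$$
The first has expected loss at most $\rho/4$ by Jensen's inequality. The second has expected loss at most $\rho/4+r2^{-L/2}$ by Lemma 14. The third has expected loss $F(p)$.

Conditioning $G$ on a halfspace shows that $\varphi(p+e)\le2F(p)$ whenever $\|e\|\le\sqrt{2/\pi}$. So the fourth point has loss at most $\rho/2$. Averaging the four points proves the first part of (15).

**The new width is small.** Let $\mathsf h$ be the support function of $\frac{15}{16}K$. For $u$ in this set, (2) gives $V(u)\le2A$. By convexity and (1),
$$\langle\nabla V(x_i+\sigma G),u-x_i\rangle\le2A+\sigma^2\|G\|^2/2.$$
Average over $i$, take the supremum over $u$ and the expectation, and add (14). This gives
$$\mathbb E\,\mathsf h(\Theta_0-\mathbb E\Theta_0)\le\mathbb E\,\mathsf h(\Theta_0)+\mathsf h(-\mathbb E\Theta_0)\le4A.$$
Jensen's inequality and Lemma 14 for $\Theta_0$ now yield
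$$L\,\mathbb E\,\mathsf h((I-Q)G)\le4A+\frac\pi Lw(K)+A2^{-L/2}\le5A.$$
Thus $w((I-Q)K)\le6A/L$. Finally, $(I+LQ)^{-1}\preceq I-Q+I/L$, and these matrices commute. Fact 13c gives $w((I+LQ)^{-1}K)\le w((I-Q)K)+w(K)/L$, which completes (15). ∎

## Appendix D. Proofs of the corollaries

**Corollary 2.** Define $L$ using $n=\lceil\max(\varepsilon^{-2},\delta^{-1})\rceil$ and take $R=k^{-3/2}$. Run epochs until the incumbent has accuracy $\varepsilon$. Summing $\mathcal N$ from Lemma 12 gives the result. ∎

**Corollary 3.** Play the origin $L^2$ times and subtract the average from $f$. With high probability the resulting function $g$ has $|g|\le2$ on the ball. Following [2], let $\mu(x)=\max(1,\|x\|)$ and
$$\bar g(x)=\mu(x)\,g(x/\mu(x))+3(\mu(x)-1).$$
The expression $\mu g(x/\mu)+3(\mu-1)$ is jointly convex and nondecreasing in $\mu$. Hence $\bar g$ is convex. It is also $C$-Lipschitz and at least $g(x/\mu(x))$.

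Choose a smooth radial cutoff $\kappa$ equal to $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. The distributional Hessian of $\kappa\bar g$ is at least $-CI$ on that annulus and nonnegative elsewhere. Let $q(t)=C'(t-1)_+^2$ for $t\le3$, continued along its tangent.

For a large constant $C'$, the function $\kappa\bar g+q(\|\cdot\|)$ is convex with a Lipschitz constant independent of $d$. It equals $g$ on the ball and is everywhere at least $g(x/\mu(x))$. One play of $x/\mu(x)$ evaluates it with the noise multiplied by at most $3$. Rescale by a constant and apply Theorem 1 with $r=1$. ∎

## Appendix E. Technical lemmas

**Fact 13** (see [13, 16]). *Let $X\in\mathbb R^d$ be a centred $a$-Lipschitz image of a standard Gaussian vector, and let $\Phi$ be convex.*

- (a) *(Maurey–Pisier) $\mathbb E\Phi(X)\le\mathbb E\Phi(\pi aG/2)$.*
- (b) *A $1$-Lipschitz function of $X$ exceeds its mean by $at$ with probability at most $e^{-t^2/2}$.*
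- (c) *If $\|T\|\le b$, then $\mathbb E\Phi(TG)\le\mathbb E\Phi(bG)$ and $w(TK)\le b\,w(K)$. Also $\operatorname{diam}K\le3w(K)$.*

For $|t|\le1$, let $\mathsf P_t\Theta(g)=\mathbb E\Theta(tg+\sqrt{1-t^2}\,G)$.

**Lemma 14.** *Let $\Theta:\mathbb R^d\to\mathbb R^d$ be $\sigma$-Lipschitz with mean Jacobian $\sigma Q$, where $\sigma=L^7$. For $t=L^{-6}$,*
$$\mathsf P_t\Theta(G)=\mathbb E\Theta+LQG+R_1+R_2,$$
*where $\mathbb E\|R_2\|\le2^{-L/2}$ and $\mathbb E\Phi(\pm R_1)\le\mathbb E\Phi(\pi G/L)$ for every convex $\Phi$.*

*Proof.* Let $q$ be a polynomial of degree at most $L$. Markov's polynomial inequality gives $\|q''\|_\infty\le4L^4\|q\|_\infty$ on $[-\frac12,\frac12]$. By Hahn–Banach, there is a signed measure $\mu$ on this interval, of total variation at most $2L^4t^2$, such that
$$\int q\,d\mu=q(t)-q(0)-tq'(0)$$
for all such $q$. The map $R_1=\int\mathsf P_{t'}\Theta\,d\mu(t')$ is centred and $2/L$-Lipschitz, so Fact 13a applies to $\pm R_1$.

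The operator $\mathsf P_t$ multiplies the Hermite component of degree $j$ by $t^j$. Hence $R_2$ has no components of degree at most $L$. Its other components are those of $\Theta$, multiplied by numbers of size at most $2^{1-L}$. The Gaussian Poincaré inequality now gives $\mathbb E\|R_2\|\le2^{1-L}\sigma\sqrt d\le2^{-L/2}$. ∎
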